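# UPPER AND LOWER BOUNDS ON THE ORACLE COMPLEXITY OF CHANCE-CONSTRAINED PROBLEMS WITH INTEGER SECOND-STAGE RECOURSE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider chance-constrained two-stage problems with $n$ continuous first-stage variables in a polytope, $h$ scenarios, and mixed-integer convex recourse. Lodi, Malaguti, Monaci, Nannicini, and Paronuzzi proved that a branch-and-cut decomposition solves such problems to any feasibility tolerance $\epsilon>0$ in finitely many steps. We give an algorithm with the same guarantee that, for fixed $n$, needs $O(\min\{(hK)^n\log(1/\epsilon),\,h\epsilon^{-n}\})$ single-scenario subproblems. Here $K\le\infty$ bounds the number of feasible integer assignments of a scenario. We also prove lower bounds for algorithms that see the scenarios only through such subproblems. Fix $n\ge2$ and a risk level $\alpha<1$. Let $K\ge3$ and $h\ge n/(1-\alpha)$, and let $\epsilon$ be below a suitable inverse power of $hK$. Then the first term is optimal up to a constant factor if subproblems fix the integer variables, and up to a factor $O(\log K)$ if they may leave them free, even for randomized algorithms. When $K$ is at least of order $\epsilon^{-n}$, the second term is optimal for deterministic algorithms. By contrast, for $n\ge 3$, branching on first-stage variables with convex hull cuts needs $\Omega(\epsilon^{-(n-2)})$ nodes on one fixed linear instance with two scenarios.

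**Key words.** Chance constraints; Integer recourse; Decomposition; Oracle complexity; Helly's theorem

**AMS subject classifications.** 90C15, 90C11, 68Q25, 52A35

## 1. Introduction.

We study the *two-stage chance-constrained problem*

$$\min\Big\{cx:\ \sum_{k:\,x\notin C_k}p_k\le\alpha,\ x\in X\Big\},\tag{CCP}$$

where $X\subseteq[-U,U]^n$ is a polytope and scenario $k\in\{1,\dots,h\}$ has probability $p_k$. The set $C_k$ consists of the first-stage decisions that admit a recourse action in scenario $k$. Recourse actions are subject to convex constraints and integrality requirements, so $C_k$ is in general not convex. A decomposition algorithm solves subproblems that involve one scenario at a time and combines their results in a master problem. Our question is how many subproblems are needed.

Branch-and-cut decompositions are available for continuous linear recourse [14, 11, 18] and for continuous convex recourse [13]. Lodi et al. [12] treat mixed-integer convex recourse by combining cuts for the convex hulls of the sets $C_k$ with spatial branching. Their main result, [12, Theorem 2.9], is that this algorithm terminates when the sets $C_k$ are relaxed by any $\epsilon>0$. It gives no bound on the number of subproblems. More recently, Zhang and Jiang [19] proposed a convergent dual decomposition for mixed-integer recourse and extended it to chance constraints. Oracle complexity is classical in convex optimization [16] and has been studied for a single mixed-integer convex program [3]. We are not aware of such results for the problem class of [12].

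In fixed dimension, problems with convex constraints of which some may be violated can be solved by enumerating small subsets of constraints [15]. Suppose that each $C_k$ is a union of at most $K$ convex sets. Direct enumeration then solves on the order of $(hK)^n$ convex programs exactly and tests each solution against all $h$ scenarios. Bukh and Jeffs [4] observed, in order to count intersection patterns, that the pattern of a family of convex sets in $\mathbb R^n$ is determined by projecting its intersections of at most $n$ members onto a line. Our algorithm is built on their observation.

In this paper we replace finite termination by an explicit bound and show that the bound is essentially best possible. For fixed $n$, our algorithm attains the guarantee of [12] with

$$O\big(\min\{(hK)^n\log(U/\epsilon),\ h(U/\epsilon)^n\}\big)$$

subproblems (Theorem 2.3). No implementation of the algorithm of [12] has a logarithmic dependence on $\epsilon$ when $n\ge3$ (Proposition 4.8). Our main lower bound (Theorem 4.5) holds for $n\ge2$, $K\ge3$, $(1-\alpha)h\ge n$, and $\epsilon\le U(hK)^{-C_0n}$, where $C_0$ is an absolute constant. For fixed $n$ and $\alpha$, it shows that the product $(hK)^n\log(U/\epsilon)$ is the exact order of the number of subproblems with fixed integer variables. Mixed-integer subproblems can save at most a factor $O(\log K)$. This holds already for linear recourse and for $\alpha=0$. The lower bounds concern algorithms that learn about the scenarios only by solving subproblems, and $K$ may be exponential in the number of integer variables.

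Section 2 describes and analyzes the algorithm. Section 3 discusses the master problem. Section 4 contains the lower bounds and the comparison with spatial branching, and Section 5 lists open questions.

## 2. Decomposition algorithm for (CCP).

We write $\|\cdot\|$ for the Euclidean norm and $S+\epsilon$ for the set of points within distance $\epsilon$ of some point of $S$. Following [12], we assume:

1. there are finitely many scenarios, with known probabilities;
2. $C_k=\{x:\ g^k(x,y)\le0\text{ for some }y\text{ with }y_{\mathcal I_k}\text{ integer}\}$, where $g^k$ is a vector of convex functions;
3. $X\subseteq[-U,U]^n$ is a known polytope.

For an integer vector $v$, the *fiber* $P_{k,v}$ is the set of $x\in X$ such that $g^k(x,y)\le0$ for some $y$ with $y_{\mathcal I_k}=v$. Fibers are convex, and $C_k\cap X$ is their union. As part of Assumption 2 we take fibers to be closed, so that projections onto them exist. This is automatic if $g^k$ is affine or $y$ is bounded. We let $K\in\{1,2,\dots,\infty\}$ bound the number of nonempty fibers of each scenario.

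Let (CCP$_\epsilon$) be the problem obtained by replacing each $C_k$ with $C_k+\epsilon$. An algorithm *$\epsilon$-solves* (CCP) if it does one of the following:

- it correctly reports that (CCP) is infeasible;
- it returns a feasible point $\hat x$ of (CCP$_\epsilon$) such that $c\hat x\le cx$ for every feasible point $x$ of (CCP).

This is the guarantee that the algorithm of [12] delivers. The statement of [12, Theorem 2.9] calls the output optimal for (CCP$_\epsilon$), but the cuts are generated for the unrelaxed sets. For $X=[-1,1]$, $c=1$, $\alpha=0$, a single scenario $[0,1]$, and $\epsilon<1$, the output is $0$ and the relaxed optimum is $-\epsilon$.

A *query* is a subproblem

$$\min\{f(x):\ x\in D\cap P_{k,v},\ v\in Z\},\tag{SUB}$$

specified by a scenario $k$, a convex function $f:\mathbb R^n\to\mathbb R$, a closed convex set $D$, and a set $Z$ of integer vectors. The answer is an optimal pair $(x,v)$ or "infeasible". The *width* of the query is $|Z|$, and a query of width one is a continuous convex program. The mixed-integer subproblems solved in [12] are queries in which $D$ is a box and $f$ is linear or a distance.

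Our method is stated in Algorithm 2.1. It replaces every fiber with a polytope that may be a poor approximation of it, but that preserves all attainable objective values. We assume $c\ne0$, since otherwise any nonzero objective can be used.

> **Algorithm 2.1** Decomposition Algorithm
>
> 1. List the nonempty fibers of each scenario, by queries with $f=0$ that exclude the vectors $v$ already found.
> 2. For every set $J$ of at least one and at most $n$ fibers from distinct scenarios, call Extreme$(J,c)$ and Extreme$(J,-c)$.
> 3. For every fiber $P$, let $Q_P$ be the convex hull of the points returned for the sets $J$ containing $P$. Let $Q_k$ be the union of the $Q_P$ over the fibers of scenario $k$.
> 4. Return an optimal solution of
> $$\min\Big\{cx:\ \sum_{k:\,x\notin Q_k}p_k\le\alpha,\ x\in X\Big\},\tag{MASTER}$$
> or "infeasible" if there is none.

### 2.1. Optimizing over a few fibers.

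The procedure Extreme is a variant of the center-of-gravity method [10, 17]. The usual method allows an error in the objective, which would weaken the guarantee. We avoid this error by measuring the volume of a neighborhood of the remaining region. Let $\delta=\epsilon/(2\sqrt n)$ and $W=[-\delta,\delta]^n$, so that $W$ has diameter $\epsilon$.

> **Algorithm 2.2** Extreme$(J,d)$
>
> 1. $L\leftarrow X$.
> 2. **While** $L\neq\emptyset$:
>    - let $z$ be the centroid of $L+W$, and let $\hat x$ minimize $dx$ over $\operatorname{cl}(L)\cap(z+W)$;
>    - compute the projection $x^P$ of $\hat x$ onto each $P\in J$;
>    - **if** $\|\hat x-x^P\|>\epsilon$ for some $P$, intersect $L$ with $\{x:(\hat x-x^P)^\top(x-x^P)\le0\}$;
>    - **else** record $\hat x$ and intersect $L$ with $\{x:dx<d\hat x\}$.
> 3. Return the last recorded point, if any.

**PROPOSITION 2.1.** *Algorithm 2.2 performs at most $\rho:=1+2.2\,n\ln(1+2\sqrt nU/\epsilon)$ iterations. Any returned point $\bar x$ lies in $X$ and within distance $\epsilon$ of every $P\in J$. If the fibers in $J$ have a common point $x$, then a point is returned and $d\bar x\le dx$.*

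*Proof.* The set $L+W$ is convex with nonempty interior, so it contains $z$. Hence $L$ meets $z+W$, and $\hat x$ exists.

The updated set $L'$ is disjoint from $z+W$. In the first case, all its points are farther than $\epsilon$ from $\hat x\in z+W$. In the second case, this follows from the choice of $\hat x$. Thus $z\notin L'+W$, and $L'+W$ lies in a closed halfspace with $z$ on its boundary.

By Grünbaum's theorem [7], a halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. The volume of $L+W$ is initially at most $(2U+2\delta)^n$, and it is at least $(2\delta)^n$ while $L\ne\emptyset$. Since $-1/\ln(1-1/e)<2.2$, the iteration bound follows.

Recorded points lie in $X$ and within $\epsilon$ of each fiber in $J$, and their $d$-values are nonincreasing. A common point $x$ satisfies all cuts of the first type. It is therefore removed by a cut of the second type, and then $dx\ge d\hat x\ge d\bar x$. ∎

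### 2.2. Validity of the master problem.

Helly's theorem [9] states that finitely many convex sets in $\mathbb R^s$ have a common point if every $s+1$ or fewer of them do. As in [4, Section 2], we apply it inside a hyperplane.

**PROPOSITION 2.2.** *If $K<\infty$, the sets $Q_k$ of Algorithm 2.1 have the following properties:*

(a) *$Q_k\subseteq X\cap(C_k+\epsilon)$;*

(b) *for every $x\in X$ there is $x'\in X$ with $cx'=cx$ such that $x'\in Q_k$ whenever $x\in C_k$.*

*Proof.* The set $X\cap(P+\epsilon)$ is convex and contains the points that define $Q_P$. This gives (a).

For (b), choose a fiber containing $x$ in each scenario with $x\in C_k$, and let $I$ be the set of chosen fibers. If $I$ is empty, take $x'=x$. Otherwise, let $H=\{x':cx'=cx\}$ and consider a nonempty $J\subseteq I$ with $|J|\le n$. By Proposition 2.1, the two calls for $J$ return points $x^-$ and $x^+$ with $cx^-\le cx\le cx^+$. The segment between them meets $H$ and lies in $Q_P$ for all $P\in J$. So every $n$ or fewer of the convex sets $Q_P\cap H$, $P\in I$, have a common point. Since $H$ has dimension $n-1$, all of them have a common point $x'$. ∎

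When $K$ is very large or infinite, the standard *grid construction* is cheaper. Divide $[-U,U]^n$ into $\lceil2\sqrt nU/\epsilon\rceil^n$ closed cubes of diameter at most $\epsilon$. For each cube $D$ and each $k$, test with one query whether $D$ meets $C_k\cap X$. Let $Q_k$ be the union of the sets $D\cap X$ that pass the test. Properties (a) and (b) again hold, with $x'=x$.

### 2.3. Convergence of the Decomposition Algorithm 2.1.

**THEOREM 2.3.** *Consider a problem (CCP) satisfying Assumptions 1–3, and let $\epsilon>0$. Define*

$$q_1=h(K+1)+2n\rho\sum_{i=1}^n\binom hiK^i,\qquad q_2=h\lceil2\sqrt nU/\epsilon\rceil^n.$$

*If $K<\infty$, Algorithm 2.1 $\epsilon$-solves (CCP) with at most $q_1$ queries. For any $K$, alternating its queries with those of the grid construction, and solving (MASTER) for whichever finishes first, $\epsilon$-solves (CCP) with at most $2\min\{q_1,q_2\}$ queries. For fixed $n$ and $\epsilon\le U/2$, this is*

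$$O\big(\min\{(hK)^n\log(U/\epsilon),\ h(U/\epsilon)^n\}\big).$$

*Proof.* Step 1 takes at most $K+1$ queries per scenario. Step 2 considers at most $\sum_{i=1}^n\binom hiK^i$ sets, and each needs at most $2n\rho$ projections. The grid construction takes $q_2$ queries.

The feasible region of (MASTER) is a finite union of polytopes, so an optimum exists if the region is nonempty. By (a), every feasible point of (MASTER) is feasible for (CCP$_\epsilon$). By (b), every feasible point of (CCP) yields a feasible point of (MASTER) with the same cost. ∎

The algorithm need not know $K$. If a list of $K$ candidate vectors $v$ is known for each scenario, Step 1 can test them one at a time, and then all queries of Algorithm 2.1 have width one. For $h\ge n$, the sum in $q_1$ is at most $(ehK/n)^n$.

## 3. Algorithmic details.

### 3.1. Solving the master problem.

Problem (MASTER) involves explicit polytopes only, and it can be written as a mixed-integer linear program [2]. For fixed $n$, it can also be solved by polynomially many linear programs in the number of polytopes, using the usual enumeration argument.

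Order points lexicographically by $(cx,x_1,\dots,x_n)$, and let $x^*$ be the least feasible point. Choose a polytope containing $x^*$ for each scenario with $x^*\in Q_k$. These polytopes have no point in common with the convex set of points of $X$ that precede $x^*$. By Helly's theorem, $x^*$ is the least point of the intersection of $X$ with at most $n$ of them. It suffices to compute all such points and keep the best feasible one.

### 3.2. Changing the risk level.

The queries depend neither on $\alpha$ nor on the probabilities. One run therefore suffices to $\epsilon$-solve (CCP) for all risk levels and all distributions on the given scenarios.

## 4. Lower bounds.

We build instances with about $(hK/n)^n$ places at which they are almost feasible. Ruling out one place requires a search through about $\log(U/\epsilon)$ nested scales, and we show that these searches can share very little work.

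Several ingredients have precedents. Placing configurations along the sides of a convex polygon to create many tangencies appears in [4, Propositions 4 and 8]. Recursively nested curves are used in lower bounds for streaming linear programming [5, 1]. Mutual visibility around a convex set is used to study separation queries in [8]. The final step is an encoding argument in the style of [6].

Until Section 4.5 we assume $n\ge2$, $K\ge3$, and $(1-\alpha)h\ge n$. Logarithms are in base two.

### 4.1. A one-dimensional building block.

Let $V(s)=2|s|-1$ and $E(s)=\max\{1,V(s)\}$. A *profile* is a convex function $\varphi:\mathbb R\to\mathbb R$ with $V\le\varphi\le E$. Profiles equal $V$ outside $(-1,1)$, are 2-Lipschitz, and are at least $-1$. Any two of them differ by at most 2.

For $\sigma\in\{-1,1\}$, put $t_\sigma=8s-2\sigma$ and define

$$O[\varphi_1,\varphi_{-1}](s)=\max\Big\{V(s),\ \max_{\sigma=\pm1}\frac{\varphi_\sigma(t_\sigma)+4\sigma t_\sigma}{64}\Big\},\qquad N_\sigma\varphi(s)=\max\Big\{V(s),\ \frac{\varphi(t_\sigma)-4\sigma t_\sigma}{64}\Big\}.$$

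Let $O_1\varphi=O[\varphi,E]$ and $O_{-1}\varphi=O[E,\varphi]$. The value of $O_\sigma\varphi$ or $N_\sigma\varphi$ at $s$ is a nondecreasing function of the single number $\varphi(t_\sigma)$. Hence these operators are monotone and commute with pointwise maxima and minima.

**LEMMA 4.1.** *Let $\varphi$ and $\psi$ be profiles.*

(a) *$O[\varphi,\psi]$ and $N_\sigma\varphi$ are profiles.*

(b) *$(O_\sigma\varphi+N_\sigma\psi)(s)\ge(\varphi+\psi)(t_\sigma)/64$, with equality if $|t_\sigma|\le1$.*

(c) *$\max\{O_1V,O_{-1}V\}=O_1E=O_{-1}E$ and $\min\{O_1V,O_{-1}V\}=O[V,V]$.*

*Proof.* (a) Both functions are convex and at least $V$. Since $E(s)\ge\max\{1,|s|\}$, we have $|t_\sigma|\le10E(s)$ and $\varphi(t_\sigma),\psi(t_\sigma)\le20E(s)$. Each fraction is therefore at most $60E(s)/64$.

(b) The inequality follows by taking the fraction with index $\sigma$ in both maxima. Suppose $|t_\sigma|\le1$. These two fractions are then at least $-5/64$, while $|s|\le3/8$ gives $V(s)\le-1/4$. Moreover $\sigma t_{-\sigma}=\sigma t_\sigma+4\ge3$, so the other fraction in $O_\sigma\varphi$ equals $(-2|t_{-\sigma}|-1)/64\le-7/64$. This proves equality.

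(c) The value of $O[\varphi_1,\varphi_{-1}]$ depends on $\varphi_\sigma$ only where $|t_\sigma|<1$, and it does so monotonically. The two intervals in question are disjoint. ∎

For a word $\theta$ over $\{-1,1\}$, define the compositions

$$A_\theta=O_{\theta_1}N_{\theta_2}O_{\theta_3}\cdots,\qquad B_\theta=N_{\theta_1}O_{\theta_2}N_{\theta_3}\cdots,$$

with one factor per letter. A position is *concealed* for $A$ if it is odd, and for $B$ if it is even. These are the positions of the factors $O$. If $\theta$ has length $T$, induction with Lemma 4.1(b) gives

$$A_\theta E+B_\theta E\ge2\cdot64^{-T}\ \text{ on }\mathbb R,\qquad (A_\theta V+B_\theta E)(s)=0\ \text{ for some }s\in[-1,1].\tag{4.1}$$

If $\theta'$ is a prefix of $\theta$, then Lemma 4.1(a) and monotonicity give

$$A_{\theta'}V\le A_\theta V\le A_\theta E\le A_{\theta'}E,\tag{4.2}$$

and the same holds for $B$.

### 4.2. The instances.

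Set

$$h'=h-\lfloor\alpha h\rfloor,\quad r=\lfloor h'/n\rfloor,\quad M=r(K-2),\quad b=32nM^2,\quad u_i=b^{n+1-i},\quad S_i=20nM^2u_i.$$

We work in $X=[-R,R]^n$ with $R=b^{2n+1}$, and rescale later. Write $x=(\xi,z_1,\dots,z_{n-1})$ and $z_n=-(z_1+\dots+z_{n-1})$.

An *index* is a vector of digits $j\in\{1,\dots,M\}^n$. Let $\pi_i(j)=\sum_{l\le i}j_lu_l$, with $\pi_0(j)=0$. The *window* of $j$ is the interval $|\xi-\pi_n(j)|\le1$. Distinct indices have disjoint windows. Using the affine functions $\tau_p(\xi)=\xi^2-(\xi-p)^2$, define

$$\ell_{1,j}=\tau_{\pi_n(j)}-n\,\tau_{\pi_1(j)},\qquad \ell_{i,j}=(n+2-i)\,\tau_{\pi_{i-1}(j)}-(n+1-i)\,\tau_{\pi_i(j)}\quad(2\le i\le n).$$

The sum telescopes, so $\sum_{i=1}^n\ell_{i,j}=0$.

Let $\gamma_{1,j}$ and $\gamma_{n,j}$ be profiles, and put $E_1=E_n=E$. For $1<i<n$, put $\gamma_{i,j}=E_i=0$. For each $i$ and each digit $a$, define the convex functions

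$$F_{i,a}(\xi)=\max_{j:\,j_i=a}\big\{\ell_{i,j}(\xi)+\gamma_{i,j}(\xi-\pi_n(j))\big\},$$

$$F^\pm_{i,a}(\xi)=\max_{j:\,j_i=a}\big\{\ell_{i,j}(\xi)+E_i(\xi-\pi_n(j))\pm S_i\,(\xi-\pi_i(j)-u_i/2)\big\}.$$

Comparing terms shows that

$$\max\{F^+_{i,a},F^-_{i,a}\}\ge F_{i,a}.\tag{4.3}$$

**LEMMA 4.2.** *Let $\xi$ lie in the window of $j^*$, and put $\zeta_i=\ell_{i,j^*}(\xi)+\gamma_{i,j^*}(\xi-\pi_n(j^*))$. Then $F_{i,j^*_i}(\xi)=\zeta_i$. Moreover, $F^+_{i,a}(\xi)\le\zeta_i$ for $a\ge j_i^*$, and $F^-_{i,a}(\xi)\le\zeta_i$ for $a<j^*_i$.*

*Proof.* Fix $i$. Since $u_i\ge b\ge64M$, we have

$$0\le\xi-\pi_{i-1}(j^*)\le2Mu_i,\qquad-1\le\xi-\pi_i(j^*)\le u_i/4.\tag{4.4}$$

Call $j$ *aligned* if its first $i-1$ digits are those of $j^*$. We claim that each of the three maxima is attained at an aligned index. There is nothing to prove for $i=1$.

For $i\ge2$, let $j$ be an index that is not aligned. Obtain $j'$ by replacing its first $i-1$ digits with those of $j^*$. Put $y=\xi-\pi_{i-1}(j)$, $y'=\xi-\pi_{i-1}(j^*)$, and $\kappa=j_iu_i$. Then

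$$\ell_{i,j}(\xi)=\xi^2-y^2-(n+1-i)(2\kappa y-\kappa^2),$$

and the same formula holds for $j'$ with $y'$ in place of $y$. Let $\Delta=|y-y'|$, so that $\Delta\ge u_{i-1}=32nM^2u_i$. By (4.4), $y^2-y'^2\ge\Delta(\Delta-4Mu_i)$. In passing from $j'$ to $j$, all other parts of the term increase by at most $(2nMu_i+S_i+2)\Delta+2$ in total. Since $4Mu_i+2nMu_i+S_i+4<\Delta$, the term of $j$ is smaller than that of $j'$. This proves the claim.

For $i\ge2$, every aligned index with $j_i=j_i^*$ contributes exactly $\zeta_i$ to $F_{i,j_i^*}(\xi)$, so the equality follows. For $i=1$, let $j\ne j^*$ satisfy $j_1=j_1^*$, and put $\Delta=|\pi_n(j)-\pi_n(j^*)|\ge b$. The term of $j$ exceeds $\zeta_1$ by at most $1-(\Delta-1)^2+2\Delta+2$, which is negative.

It remains to bound $F^\pm_{i,a}$. For aligned $j$, both $|\xi-\pi_i(j)|$ and $|\xi-\pi_n(j)|$ are at most $2Mu_i$. The definitions give $\ell_{i,j}(\xi)-\ell_{i,j^*}(\xi)\le1+n(\xi-\pi_i(j))^2$. Hence

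$$\ell_{i,j}(\xi)+E_i(\xi-\pi_n(j))\le\zeta_i+4nM^2u_i^2+4Mu_i+3\le\zeta_i+S_iu_i/4.$$

By (4.4), the quantity $\xi-\pi_i(j)-u_i/2$ is at most $-u_i/4$ if $j_i\ge j_i^*$, and at least $u_i/4$ if $j_i<j_i^*$. Both inequalities follow. ∎

We now define the scenarios, which are equally likely. Split the digits into $r$ consecutive blocks of size $K-2$. For each $i$ and each block $\{a_0+1,\dots,a_1\}$, create one scenario of *group* $i$. Its fibers are the sets $\{x\in X:z_i\ge F(\xi)\}$ for the following functions $F$:

- $F_{i,a}$, for $a$ in the block (the *main* fibers);
- $F^+_{i,a_0}$, if $a_0\ge1$;
- $F^-_{i,a_1}$, if $a_1<M$.

Add $h'-nr$ scenarios equal to $X$ and $\lfloor\alpha h\rfloor$ empty scenarios. The chance constraint then requires all the other $h'$ scenarios to be satisfied.

Let $\Theta=(\theta^j)_j$ assign a word of length $T$ to each index. Instance $I(\Theta)$ uses the profiles $\gamma_{1,j}=A_{\theta^j}E$ and $\gamma_{n,j}=B_{\theta^j}E$. Instance $I(\Theta,j^*)$ differs from it only in that $\gamma_{1,j^*}=A_{\theta^{j^*}}V$.

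All fibers are polytopes. Each scenario therefore has a linear big-M formulation with $K$ binary variables summing to one and no continuous recourse variables. We identify the $K$ possible assignments with the labels $1,\dots,K$.

**LEMMA 4.3.** *Every instance $I(\Theta,j^*)$ is feasible. If $nb^{n+1}\epsilon'<64^{-T}$, the relaxation of $I(\Theta)$ with tolerance $\epsilon'$ is infeasible.*

*Proof.* By (4.1), the window of $j^*$ contains a point $\xi$ at which the numbers $\zeta_i$ of $I(\Theta,j^*)$ sum to zero. The point $x=(\xi,\zeta_1,\dots,\zeta_{n-1})$ then has $z_n=\zeta_n$. It lies in $X$, because $0\le\xi\le2Mu_1$ and $|\zeta_i|\le8nM^2u_1^2+1\le R$. By Lemma 4.2, it belongs to a fiber of every scenario of every group.

For the second assertion, all functions $F$ above have Lipschitz constant at most $4nMu_1+2+S_1\le b^{n+1}$. A point within distance $\epsilon'$ of $\{z_i\ge F(\xi)\}$ thus satisfies $z_i\ge F(\xi)-\eta$, where $\eta=2b^{n+1}\epsilon'$.

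Suppose that $x$ is feasible for the relaxation. Choose a fiber within distance $\epsilon'$ of $x$ in each scenario of group $i$. If none of these is a main fiber, then the first block uses $F^-$ and the last uses $F^+$. Some two consecutive blocks therefore use $F^-_{i,a}$ and $F^+_{i,a}$ with the same $a$. In either case, by (4.3), there is a digit $j_i$ with $z_i\ge F_{i,j_i}(\xi)-\eta$. Taking the term of $j=(j_1,\dots,j_n)$ in each maximum and using (4.1), we obtain

$$0=\sum_{i=1}^nz_i\ge2\cdot64^{-T}-n\eta>0,$$

a contradiction. ∎

### 4.3. What a query reveals.

Fix a query with objective $f$ and region $D$. Write $x\prec x'$ if $(f(x),x)$ is lexicographically smaller than $(f(x'),x')$. The points of $D$ that precede a given point form a convex set. For a polytope $S$, let $\mu(S)$ be the least point of $S\cap D$. If there is none, put $\mu(S)=\infty$, which follows every point.

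We let the oracle return the least of the points $\mu(P_{k,v})$, $v\in Z$, with the smallest label that attains it. This is a valid answer to (SUB).

Only the main fibers of groups $1$ and $n$ depend on $\Theta$. Let $P$ be such a fiber of $I(\Theta)$, say of group 1. For group $n$, replace $A$ with $B$ in what follows. Let $P^0$ be the polytope obtained from $P$ by setting all profiles to $E$. For an index $j$ occurring in the definition of $P$ and a word $\theta$, obtain $\mathrm{In}_j(\theta)$ and $\mathrm{Out}_j(\theta)$ from $P^0$ by changing the profile of $j$ to $A_\theta E$ and $A_\theta V$, respectively. These polytopes do not depend on $\Theta$.

Changing the profile of $j$ affects the fiber only over the window of $j$. Hence $P=\bigcup_j\mathrm{In}_j(\theta^j)$. By (4.2), for every prefix $\theta'$ of $\theta$,

$$P^0\subseteq\mathrm{In}_j(\theta')\subseteq\mathrm{In}_j(\theta)\subseteq\mathrm{Out}_j(\theta)\subseteq\mathrm{Out}_j(\theta').\tag{4.5}$$

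**LEMMA 4.4.** *For every query and every such fiber $P$, the following hold.*

(a) *At most one index $j$ satisfies $\mu(\mathrm{Out}_j(\emptyset))\prec\mu(P^0)$. If it exists, then $\mu(P)=\mu(\mathrm{In}_j(\theta^j))$. Otherwise $\mu(P)=\mu(P^0)$.*

(b) *If $\theta$ has length $t-1$ and position $t$ is concealed, then at most one letter $\sigma$ satisfies $\mu(\mathrm{Out}_j(\theta\sigma))\prec\mu(\mathrm{In}_j(\theta\sigma))$.*

*Proof.* Let $S$ and $S'$ be polytopes with convex union. Then $\mu(S)$ and $\mu(S')$ cannot both precede $\mu(S\cap S')$. Indeed, the segment between them would lie in $S\cup S'$, and by connectedness it would meet $S\cap S'$. But all its points lie in $D$ and precede $\mu(S\cap S')$.

For (a), apply this to $\mathrm{Out}_j(\emptyset)$ and $\mathrm{Out}_{j'}(\emptyset)$ with $j\neq j'$. Their intersection is $P^0$. Their union is the convex set obtained by using the profile $V$ for both indices. The formulas for $\mu(P)$ follow from (4.5) and $P=\bigcup_j\mathrm{In}_j(\theta^j)$.

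For (b), take the two sets $\mathrm{Out}_j(\theta\sigma)$, $\sigma=\pm1$. The operator $A_\theta$ commutes with pointwise maxima and minima. By Lemma 4.1(c), the intersection of the two sets is $\mathrm{In}_j(\theta\sigma)$ for either $\sigma$. Their union is the convex set defined by the profile $A_\theta O[V,V]$. ∎

### 4.4. The main lower bound.

**THEOREM 4.5.** *There are absolute constants $C_0,c_0>0$ with the following property. Let $n\ge2$, $K\ge3$, $(1-\alpha)h\ge n$, $1\le m\le K$, and $0<\epsilon\le U(hK)^{-C_0n}$. Consider the instances with $X=[-U,U]^n$, $h$ equally likely scenarios, and mixed-integer linear recourse with $K$ known candidate assignments per scenario. Suppose that a possibly randomized algorithm accesses the scenarios only through at most $q$ queries of width at most $m$, and $\epsilon$-solves each such instance with probability at least $2/3$. Then*

$$q\ \ge\ c_0\left(\frac{(1-\alpha)hK}{6n}\right)^{n}\frac{\log(U/\epsilon)}{\log(2m)}.$$

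*Proof.* Scale the instances of Section 4.2 by $U/R$, so that tolerance $\epsilon$ corresponds to $\epsilon'=\epsilon R/U$. Let

$$G=M^n,\qquad T=\Big\lfloor\tfrac16\log\frac{U}{\epsilon\,b^{3n+3}}\Big\rfloor.$$

Since $n<b$, the condition of Lemma 4.3 holds. We have $b\le(hK)^4$ and $G\le(hK)^n$. For a sufficiently large absolute constant $C_0$, it follows that

$$T\ge\tfrac1{12}\log(U/\epsilon),\qquad T\ge48\log G+1000.\tag{4.6}$$

Also $M\ge(1-\alpha)hK/(6n)$. It therefore suffices to prove $q>GT/(1000\log(2m))$.

Call an index $j$ *exposed* in a run on $I(\Theta)$ if some query of that run has a different answer on $I(\Theta,j)$. By Lemma 4.3, the only correct output for $I(\Theta)$ is "infeasible", and this output is wrong for $I(\Theta,j)$. With the same random choices, the two runs coincide unless $j$ is exposed. Each $j$ is thus exposed with probability at least $1/3$.

Fix the random choices so that, on average over $\Theta$, at least $G/3$ indices are exposed. Let $\Gamma$ be the set of $\Theta$ for which at least $G/6$ indices are exposed. Then $|\Gamma|\ge2^{GT}/6$.

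We encode each $\Theta\in\Gamma$ so that a decoder can recover it by simulating the algorithm. The decoder maintains a known prefix of each word $\theta^j$, initially empty. It extends prefixes one letter at a time, either by *inferring* the letter or by reading it from a string $\Sigma$. Write $\theta^j|t$ for the prefix of length $t$.

For each query, the encoding records the label returned, or "infeasible", together with an integer $e\ge0$. Given the label, the decoder must compute $\mu(P)$ for the corresponding fiber $P$. If $P$ does not depend on $\Theta$, or if no index is singled out by Lemma 4.4(a), it can do so directly. In these cases, and when the answer is "infeasible", we set $e=0$.

Otherwise, the decoder determines the index $j$ of Lemma 4.4(a). Let $d$ be the length of the known prefix of $\theta^j$. Let $e\geq 0$ be minimal such that $\mu(\mathrm{In}_j(\theta^j|d+e))=\mu(P)$. Such an $e\le T-d$ exists by the same lemma. For $d<t<d+e$, minimality and (4.5) give

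$$\mu(\mathrm{Out}_j(\theta^j|t))\preceq\mu(P)\prec\mu(\mathrm{In}_j(\theta^j|t)).$$

By Lemma 4.4(b), the letter at each concealed position $t$ in this range can be inferred from the query and the preceding letters. The other letters up to position $d+e$ are read from $\Sigma$. The decoder now knows the answer, and it has inferred at least $e/2-1$ of the $e$ new letters.

After the simulation, the decoder completes the words one at a time. For each $j$, the encoding records the number of a query that exposes it, or $0$ if there is none. Suppose that $j$ is exposed, and let $P$ be the main fiber of group 1 in whose definition $j$ occurs. The only change in $I(\Theta,j)$ is that $P$ becomes $P\cup\mathrm{Out}_j(\theta^j)$. For the recorded query and all $t\le T$, we therefore have

$$\mu(\mathrm{Out}_j(\theta^j|t))\preceq\mu(\mathrm{Out}_j(\theta^j))\prec\mu(P)\preceq\mu(\mathrm{In}_j(\theta^j|t)).$$

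By Lemma 4.4(b), all remaining letters of $\theta^j$ at odd positions can be inferred. Every other missing letter is read from $\Sigma$.

In total, at least $GT/12-q-G$ letters are inferred. So $\Sigma$ can be padded to a fixed length of at most $11GT/12+q+G$. There are at most $(m+1)^q$ sequences of labels. The integers $e$ sum to at most $GT$, so they can be chosen in at most $\binom{GT+q}{q}$ ways. The query numbers can be chosen in at most $(q+1)^G$ ways. Since the encoding determines $\Theta$,

$$\frac{GT}{12}\le q\log(2m)+q+\log\binom{GT+q}{q}+\big[\,3+G+G\log(q+1)\,\big].\tag{4.7}$$

Suppose that $q\le GT/(1000\log(2m))$. The first two terms on the right are then at most $0.002\,GT$ together. The bound $\binom Nq\le(eN/q)^q$, with $e$ now Euler's number, shows that the third is at most $0.012\,GT$. The bracket is at most $G(4+\log(GT))$, which is at most $GT/24$ by (4.6). The sum is less than $GT/12$, contradicting (4.7). ∎

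Taking $m=1$ and $m=K$, and comparing with Theorem 2.3, gives the following.

**COROLLARY 4.6.** *Fix $n\ge2$ and $\alpha<1$. Let $h$, $K$, and $\epsilon$ be as in Theorem 4.5, with the candidate assignments known. The worst-case number of queries of width one needed to $\epsilon$-solve (CCP) is*

$$\Theta\big((hK)^n\log(U/\epsilon)\big),$$

*for both deterministic and randomized algorithms. With queries of arbitrary width, Algorithm 2.1 is optimal up to a factor $O(\log K)$.*

### 4.5. Scenarios with many fibers.

Without a bound on $K$, the term $h(U/\epsilon)^n$ in Theorem 2.3 cannot be improved for deterministic algorithms.

**PROPOSITION 4.7.** *Let $h'=h-\lfloor\alpha h\rfloor\ge2$ and $K\ge G_0:=(\lfloor2U/(3\epsilon)\rfloor+1)^n$. A deterministic algorithm that $\epsilon$-solves (CCP) through queries needs at least $(h'-1)G_0$ of them in the worst case.*

*Proof.* Take $G_0$ points of $X=[-U,U]^n$ at mutual distance at least $3\epsilon$. Use equal probabilities and $\lfloor\alpha h\rfloor$ empty scenarios. Each of the other $h'$ scenarios is a subset of these points, with one label per point. Both (CCP) and (CCP$_\epsilon$) are feasible exactly when the $h'$ subsets have a common point.

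An adversary answers a query by scanning the admissible points in order of objective value. It skips points already declared absent from the scenario and returns the first point that is present. An undecided point is declared present, unless it is already present in all the other $h'-1$ scenarios, in which case it is declared absent.

Each query creates at most one declaration of presence, and no point is ever declared present in all $h'$ scenarios. After fewer than $(h'-1)G_0$ queries, some point has fewer than $h'-1$ declarations of presence, and hence none of absence. The answers are then consistent both with an instance in which this point is feasible and with an instance that has no common point. ∎

### 4.6. Comparison with spatial branching.

The algorithm of [12] branches on the variables $x_i$, so each node has an associated box $B$. All its cuts are valid for the sets $\operatorname{Conv}(C_k\cap B)$. It closes a node only if the relaxation is infeasible, or if its value is at least the cost of a feasible point of (CCP$_\epsilon$). The next result uses only these properties.

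**PROPOSITION 4.8.** *For each $n\ge3$ there is an instance with $U=1$, $\alpha=0$, $h=K=2$, and linear recourse such that, for all $0<\epsilon\le1/(3\sqrt n)$, every such branching tree has at least $(3n^{3/2}\epsilon)^{-(n-2)}$ leaves.*

*Proof.* Let $X=[-1,1]^n$, $cx=x_n$, and $s(x)=x_1+\dots+x_{n-1}$. Define

$$C_1=\{x\in X:x_n\ge-|s(x)|\},\qquad C_2=\{x\in X:s(x)=0\}.$$

The set $C_1$ is a union of two polytopes. The functions $s(x)$ and $x_n+|s(x)|$ are $\sqrt n$-Lipschitz, so every feasible point of (CCP$_\epsilon$) costs at least $-2\sqrt n\,\epsilon$.

Put $\lambda=3\sqrt n\,\epsilon$, and let $B$ be the box of a leaf that meets $\{x_n=-\lambda\}$. Suppose that $\max_Bs\ge\lambda$ and $\min_Bs\le-\lambda$. The maximum and minimum are attained at points of $B$ with $x_n=-\lambda$, and both points lie in $C_1$. The segment between them meets $C_2$. The relaxation at $B$ then has value at most $-\lambda$, so the node cannot be closed.

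Hence $\max_Bs<\lambda$ or $\min_Bs>-\lambda$. In the first case, at any point of $B$ with $s=0$, each of $x_1,\dots,x_{n-1}$ is less than $\lambda$ below its upper bound. In the second case, each is less than $\lambda$ above its lower bound. So two such points differ by less than $\lambda$ in each of these coordinates.

Now take the points with $x_n=-\lambda$ and $s(x)=0$ whose first $n-2$ coordinates are multiples of $\lambda$ in $[-1/n,1/n]$. They belong to $X$, there are at least $(n\lambda)^{-(n-2)}$ of them, and no leaf contains two. ∎

On this instance, Algorithm 2.1 considers five sets $J$ and makes $O(n\log(n/\epsilon))$ queries.

## 5. Conclusions and future work.

We have given an explicit bound on the number of scenario subproblems needed to solve chance-constrained problems with mixed-integer convex recourse. In fixed dimension and with finitely many integer assignments, the bound is logarithmic in the inverse tolerance. Under the conditions of Theorem 4.5, it is optimal up to a constant factor for subproblems with fixed integer variables.

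Three questions remain open here. For mixed-integer subproblems, our upper and lower bounds differ by a factor of order $\log K$. The construction behind Theorem 4.5 needs $K\ge3$ and does not settle the case $K=2$. We also do not determine the complexity for tolerances between the ranges of Theorem 4.5 and Proposition 4.7. Finally, we have not tested Algorithm 2.1 computationally, and a practical version would have to generate fibers and sets $J$ on demand.
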